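\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm,algpseudocode,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Exp}[1]{{\rm E}\left[#1\right]}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Time}{\operatorname{Time}}
\newcommand{\smartparagraph}[1]{\smallskip\noindent{\bf #1}\ }
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Thabit: The Minimax Price of Reproducible Training]{Thabit: The Minimax Price of Reproducible\\ Nonconvex Training under Changing Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bandwidth-aware training lets the network decide what is communicated, so the network also influences which model is learned. We determine the cost of preventing this. We consider $M$ workers with smooth nonconvex losses and exact gradients, bandwidth traces that are fixed in advance and may drop to zero, and dimension-free guarantees at high accuracy. When the $p$-th moment of the link delays is bounded, making the output independent of the trace multiplies the optimal time by $\Theta(M^{1/p-1/2})$ for $1\le p<2$, by $\cO(\log^2M)$ for $p=2$, and by a constant for $p>2$. In the layer-wise maximum norm with $\ell\le M$ layers, the factor for $p=1$ is $\Theta(\sqrt{M\ell})$. One method, Thabit, attains these bounds and returns the identical model on every trace. The lower bounds, which in general use exponentially large dimension, cover all randomized first-order methods with arbitrary messages. They apply even if only the distribution of the output has to be approximately preserved.
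\end{abstract}

\maketitle

\section{Introduction}
Large models are often trained over shared networks whose bandwidth differs between workers and changes during a run. A synchronous method waits for its worst link in every round. Bandwidth-aware systems avoid the wait. DC2~\cite{dc2} adjusts the compression ratio to network measurements, and Kimad~\cite{kimad} gives every step a deadline and compresses each worker's layers to fit it.

This speed has a side effect. The trained model becomes a function of the data, the random seed, \emph{and the bandwidth trace}. Repeating a job with the same seed may give a different model. Averaging over seeds need not remove the effect, because a poorly connected worker may be underrepresented in every run. This matters whenever runs are compared, debugged or audited.

Kimad's experiments indicate that adaptation can save time without harming convergence. We ask the stronger question: \emph{how much time can be saved without changing the model?} Existing optimal time complexities~\cite{rennala,dynamics,shadowheart,bandwidth} accept any approximately stationary point, so they do not answer it. Nor is it enough to exhibit one method that is sensitive to the network. A better method might explore quickly with the available workers and later reconcile its result with the others.

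We show that, in the worst case, such reconciliation requires many sequential exchanges with the slow workers, and we determine how many. Our results concern individually smooth losses with exact gradients, traces fixed in advance, and guarantees that do not depend on the dimension. Let $T=L\Delta/\varepsilon^2$ be the usual iteration complexity of gradient descent, and suppose that $T$ is at least a constant multiple of $M$. Our contributions are as follows.
\begin{itemize}[left=0pt,labelsep=10pt]
\item We determine the minimax price of reproducibility under a $p$-th moment bound on the delays, up to constants for every $p\ne2$ and up to a squared logarithm for $p=2$ (Theorem~\ref{thm:main}).
\item We prove a lower bound for arbitrary compressors, local steps and knowledge of future bandwidth (Theorem~\ref{thm:lower}). An accurate method that beats it must shift the \emph{distribution} of its output on some instance. The proof uses link outages and, in general, exponentially large dimension.
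\item We give a matching method, Thabit, whose output depends only on the data and the seed. It needs no bandwidth monitor (Theorem~\ref{thm:thabit}).
\item We characterize every delay profile up to logarithms (Corollary~\ref{cor:profile}). In the Euclidean norm, synchronous training pays the \emph{maximum} delay, unrestricted adaptation pays at most the \emph{mean}, and optimal reproducible training pays the \emph{root mean square}.
\end{itemize}

\section{Background and Related Work}
\subsection{Data Parallelism}
A server and $M\ge2$ workers solve
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big\{f(x):=\frac1M\sum_{m=1}^Mf_m(x)\Big\},
\end{equation}
where only worker $m$ can evaluate $f_m$ and $\nabla f_m$. The model has $\ell$ layers, $x=(x_1,\dots,x_\ell)$. With $\norm{\cdot}$ the Euclidean norm, put
\[
\norm{x}_{\max}:=\max_a\norm{x_a},\qquad \norm{g}_*:=\sum_a\norm{g_a}.
\]
This is the geometry of layer-wise normalized optimizers~\cite{norms}. Treating the model as one block, $\ell=1$, gives the standard Euclidean setting.

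\begin{assumption}\label{ass:main}
We have $f(0)-\inf f\le\Delta$, and for all $m,x,y$,
\[\norm{\nabla f_m(x)-\nabla f_m(y)}_*\le L\norm{x-y}_{\max}.\]
\end{assumption}

An output $\hat x$ is \emph{$\varepsilon$-accurate} if $\Exp{\norm{\nabla f(\hat x)}_*}\le\varepsilon$. We write $T:=L\Delta/\varepsilon^2$ and $\bar\ell:=\min\{\ell,M\}$. The letter $C$ denotes sufficiently large universal constants.

\subsection{Compression and Time Complexity}
Kimad~\cite{kimad} combines a bandwidth-dependent budget with EF21 error feedback~\cite{ef21} and a layer-wise allocation based on L-GreCo~\cite{lgreco}. Its theorem bounds the number of iterations of single-node layer-wise EF21.

Tyurin and Richt\'arik~\cite{rennala} established optimal time complexities for parallel stochastic optimization. Later work covers communication times~\cite{shadowheart}, changing computation speeds~\cite{dynamics}, finite sums shared by all workers~\cite{freya}, and graphs with bandwidth constraints~\cite{bandwidth}. Begunov and Tyurin~\cite{sync} study when synchronous methods are nearly optimal. Guarantees in terms of average delays appear in~\cite{mifa,koloskova}. These results place no restriction on how the output depends on the timing.

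\subsection{Reproducibility}
Ahn et al.~\cite{ahn} introduced a theory of reproducibility in optimization, measured by the distance between the outputs of two runs. They treat convex problems with inexact gradients or initialization. We also measure parameter distance, but our oracles are exact and the perturbation is the network. Replicable learning~\cite{replicable} fixes the seed and resamples the data. Severi et al.~\cite{severi} show experimentally that dropping selected traffic can damage a federated model. We know of no published minimax time bounds for trace-independent methods for problem~\eqref{eq:main}.

\subsection{Variance Reduction and Lower Bounds}
Thabit uses a known type of estimator: the gradient differences of SPIDER~\cite{spider}, nested as in SNVRG~\cite{snvrg} and arranged in a binary tree as in~\cite{asi,arora}. We choose its batch sizes so that one method is optimal for all $p\neq2$.

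Our main technical contribution is the lower bound. It borrows random rotations and the device of bounding queries from~\cite{woodworth,carmon}. Chains split among machines~\cite{arjevani,lu} obstruct all methods, reproducible or not. The recent finite-sum lower bound under individual smoothness~\cite{peng} counts oracle calls and does not force a method to wait for any particular worker. We need an instance on which a method \emph{can} skip any worker, but the solution records that it did.

\section{Methodology}
Following Kimad, we divide time into steps of equal duration. A \textbf{trace} $c=(c_m^k)$ specifies how many real numbers can cross link $m$ in step $k$, in both directions together. Appendix~\ref{app:formulation} defines the class of methods. The \textbf{delay}
\[
D_m^k:=\min\{D\ge1:\ c_m^k+\dots+c_m^{k+D-1}\ge3d\}
\]
is the time needed, starting at step $k$, for an \emph{exchange}: downloading two vectors and uploading one. Define
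\[
\tau_p(c):=\sup_k\Big(\frac1M\sum_m(D_m^k)^p\Big)^{1/p},\qquad
\tau_\infty(c):=\sup_{k,m}D_m^k,
\]
and $\cT_p(\tau):=\{c:\tau_p(c)\le\tau\}$. The identity of the slow workers may change over time.

Fix a class $\cT$ of traces. A method is
\begin{itemize}[left=0pt,labelsep=10pt]
\item \textbf{exactly reproducible} if, for every instance and seed, its output is the same on all traces in $\cT$;
\item \textbf{weakly reproducible} if, for every instance and any two traces in $\cT$, the two outputs admit a coupling with
\[\Pr\left(\norm{\hat x-\hat x'}_{\max}\le\varepsilon/L\right)\ge1/2.\]
\end{itemize}
Weak reproducibility holds, for example, whenever the output distributions are within total variation distance $1/2$.

Let $\Time_{\rm free}(\cT)$ be the minimax expected number of steps of methods that are $\varepsilon$-accurate on all traces in $\cT$ and all instances satisfying Assumption~\ref{ass:main}, in all dimensions. Define $\Time_{\rm weak}(\cT)$ and $\Time_{\rm exact}(\cT)$ by adding the corresponding requirement.

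\begin{theorem}[Price of reproducibility]\label{thm:main}
Let $p\in[1,\infty]$, $\tau\ge2$, $T\ge CM$ and $\cT=\cT_p(\tau)$. Put
\[
\Pi_p:=\max\left\{\bar\ell^{\,1/p},\ M^{1/p-1/2}\,\bar\ell^{\,1/2}\right\}.
\]
Then $\Time_{\rm free}(\cT)=\Theta(T\tau)$. For $p\neq2$,
\[
T\tau\Pi_p/C\le\Time_{\rm weak}(\cT)\le\Time_{\rm exact}(\cT)\le C_p\,T\tau\Pi_p,
\]
where $C_p$ depends only on $p$. For $p=2$ the same inequalities hold with $C\log^2(2M/\bar\ell)$ in place of $C_p$.
\end{theorem}

Thus, for $p\ne2$, identical outputs cost only a constant factor more than roughly similar distributions. The theorem follows from the three results below; see Appendix~\ref{app:main}.

\subsection{Thabit: Reproducible Training}
Thabit (Algorithm~\ref{alg:thabit}) lets the seed decide which workers contribute, and always waits for them. It contacts small groups often and large groups rarely. Its parameters are
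\[
J:=\lceil\log_4(M/\bar\ell)\rceil,\quad \omega_j:=\min\{j+1,J-j\},\quad b_j:=\ell\,4^j\omega_j^2
\]
for $0\le j<J$. It uses the update
\begin{equation}\label{eq:step}
x_a^{t+1}=x_a^t-\delta\,g_a^t/\norm{g_a^t},\qquad a\in[\ell],\quad 0/0:=0.
\end{equation}

\begin{algorithm}[h]
\caption{Thabit}\label{alg:thabit}
\begin{algorithmic}[1]
\State {\bf Input:} $x^0=0$, $\delta=\varepsilon/(9L)$, $K=\lceil18T\rceil$
\For{$t=0,\dots,K-1$}
\If{$2^J$ divides $t$}
\State Wait for all workers and set $g^t=\nabla f(x^t)$
\Else
\State Let $2^j$ be the largest power of two dividing $t$
\State Draw $m_1,\dots,m_{b_j}$ i.i.d.\ uniformly from $[M]$
\State Send them $x^t$ and $x^{t-2^j}$, wait for them, and set
\[g^t=g^{t-2^j}+\frac1{b_j}\sum_{i=1}^{b_j}\big(\nabla f_{m_i}(x^t)-\nabla f_{m_i}(x^{t-2^j})\big)\]
\EndIf
\State Compute $x^{t+1}$ by \eqref{eq:step}
\EndFor
\State {\bf Output:} a uniformly random one of $x^0,\dots,x^{K-1}$
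\end{algorithmic}
\end{algorithm}

For a trace, let $\mu(b):=\sup_k\Exp{\max_{i\le b}D^k_{m_i}}$, where the $m_i$ are i.i.d.\ uniform on $[M]$.

\begin{theorem}\label{thm:thabit}
Under Assumption~\ref{ass:main}, Thabit is $\varepsilon$-accurate and exactly reproducible on the class of all traces with $\tau_\infty<\infty$. Its expected number of steps is at most
\begin{equation}\label{eq:time}
(1+2^{-J}K)\,\tau_\infty+K\sum_{j=0}^{J-1}2^{-j}\mu(b_j).
\end{equation}
\end{theorem}

\subsection{Unrestricted Adaptivity}
For comparison we use a standard aggregated-gradient scheme~\cite{iag,mifa}. The server first collects every $\nabla f_m(0)$. Afterwards, whenever a link is idle, it starts an exchange requesting the gradient at the current iterate. At the end of every step, the server applies \eqref{eq:step} to the average of the latest gradients received from the $M$ workers. The output is a uniformly random iterate.

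\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass:main} hold and let $\tau_1(c)\le\tau$. With $\delta=\varepsilon/(17L\tau)$, this scheme is $\varepsilon$-accurate after at most $\tau_\infty+\lceil34T\tau\rceil$ steps.
\end{theorem}

Theorems~\ref{thm:thabit} and~\ref{thm:free} are proved in Appendix~\ref{app:upper}.

\subsection{Lower Bound}
For $G\subseteq[M]$ and an integer $D\ge1$, let $c^{G,D}$ be the trace with $c_m^k=0$ if $m\in G$ and $D$ does not divide $k$, and $c_m^k=3d$ otherwise. Workers in $G$ have delay at most $D$, and the others have delay $1$. The \emph{ideal trace} is the one with $G=\emptyset$.

\begin{theorem}\label{thm:lower}
Let $s\in[M]$, $Q:=\max\{1,M/(s\ell)\}$ and $T\ge C\sqrt Q$. Suppose that, on every instance satisfying Assumption~\ref{ass:main} in every dimension, a method
\begin{enumerate}
\item is $\varepsilon$-accurate on the ideal trace, and
\item takes at most $TD/(C\sqrt Q)$ steps in expectation on every trace $c^{G,D}$ with $|G|\le s$.
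\end{enumerate}
Then there are an instance and such a set $G$ for which the outputs $\hat x$ on the ideal trace and $\hat x'$ on $c^{G,D}$ satisfy
\[
\Pr\left(\norm{\hat x-\hat x'}_{\max}>\sqrt Q\,\varepsilon/L\right)>1/2
\]
under every coupling. The same holds if the nonzero budgets in these traces are infinite.
\end{theorem}

\smartparagraph{Idea of the proof.}
Take $s=\ell=1$. The instance is a tree of depth $R=\Theta(T/\sqrt M)$. At each vertex, every worker can reveal a private direction, which we call its \emph{signature}. Any quorum of $90\%$ of the signatures unlocks a child, and different quorums unlock different children. An approximately stationary point must reach depth $R$, so it records sequences of $R$ quorums.

In any such sequence, most workers have signed at least $R/2$ times. Hence, for some worker, the output on the ideal trace usually carries $R/2$ of its signatures. A reproducible method must also produce such an output when this worker is slow, which takes $\Omega(RD)$ steps.

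The difficulty is to realize this tree by smooth functions, using only $\cO(\sqrt M)$ units of the initial gap per level, without creating stationary points between branches. We allow arbitrary superpositions of branches and interpolate between quorums by a tensor product. We also arrange that deeper levels can only push the coordinate of a vertex upward, so they cannot cancel the push from its parent. The details are in Appendices~\ref{app:instance}--\ref{app:lower}.

\section{Evaluation}
We evaluate the bounds analytically on two kinds of networks. The proofs are in Appendix~\ref{app:main}.

\subsection{Arbitrary Delay Profiles}
Fix integers $D_1\ge\dots\ge D_M\ge1$. Let $\cT$ consist of the traces in which, at every step and for every $s$, the $s$-th largest delay is at most $D_s$. Put
\[
W:=\max_{s\in[M]}D_s\min\big\{1,\sqrt{s\ell/M}\big\}.
\]

\begin{corollary}\label{cor:profile}
If $T\ge CM$, then
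\[
TW/C\le\Time_{\rm weak}(\cT)\le\Time_{\rm exact}(\cT)\le C\,TW\log^2(2M/\bar\ell).
\]
For $\ell=1$ we have $W^2\le\frac1M\sum_sD_s^2\le(1+\ln M)W^2$.
\end{corollary}

If $\ell\ge M$, then $W=D_1$ and the logarithm is a constant. In that geometry, waiting for everyone in every round is minimax optimal, up to a constant, among weakly reproducible methods.

\subsection{A Single Straggler}
\begin{corollary}\label{cor:single}
For the profile $(D,1,\dots,1)$ and $T\ge CM$, the bounds in Table~\ref{tb:single} hold.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Methods} & \textbf{Steps}\\
\hline
Synchronous descent & $\cO(TD)$\\
\hline
Weakly or exactly reproducible & $\Theta\big(T+TD(\bar\ell/M)^{1/2}\big)$\\
\hline
Unrestricted & $\cO(T+TD/M)$\\
\hline
\end{tabular}
\caption{Dimension-free time with one link of delay $D$.}\label{tb:single}
\end{table}

In the Euclidean norm, an unrestricted method can absorb outages of length $M$ at a constant-factor cost. A reproducible method can do so only up to length of order $\sqrt M$.

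\section{Limitations and Future Work}
The lower bound uses layers of dimension $\exp(\cO(T\sqrt Q))$, times a factor logarithmic in $M$, $D$ and the number of local oracle calls. The dimension is polynomial when $Q<10$, but for large $Q$ we do not rule out faster reproducible methods in moderate dimension. The hard traces contain outages, and links with a guaranteed positive bandwidth may be easier.

The upper bounds use exact gradients, count real numbers, and assume that the trace does not react to the seed. The additional cost of gradient noise is open, as are the logarithmic gaps at $p=2$ and in Corollary~\ref{cor:profile}. All our lower bounds are worst-case statements and do not predict the size of the effect for a particular neural network.

\section{Conclusion}
For dimension-free smooth nonconvex optimization with exact gradients, we determined how much of the benefit of bandwidth awareness survives when the network may not influence the model. In the Euclidean norm, all of it survives up to a constant if the delays have a bounded moment of order above two. Below order two, a polynomial factor in the number of workers is lost, whatever compressor, monitor or error feedback is used.

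\clearpage
\appendix
\onecolumn

\section{Problem Formulation}\label{app:formulation}
Fix any integer $N\ge2$ that does not depend on the dimension. Each step $k=1,2,\dots$ has four phases.
\begin{enumerate}
\item The server sends messages to the workers.
\item Each worker $m$ evaluates $(f_m,\nabla f_m)$ at up to $N$ adaptively chosen points.
\item The workers send messages to the server.
\item The server may stop and output any point $\hat x$.
\end{enumerate}
At most $c_m^k$ real numbers cross link $m$ during the step, and nothing crosses it if $c_m^k=0$. Every action of a node is a measurable function of its own history, a shared random seed, the problem parameters and the entire trace. The trace is independent of the seed. We make no span or zero-respecting assumption, and none of the time bounds depends on $N$. Our two algorithms use the trace only by sending data when a link accepts it.

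\section{Hard Instance and Basic Identities}\label{app:instance}
\subsection{Coordinates}
Fix integers $n\ge2$ and $R\ge1$, and let $\kappa:=\sqrt n$. The set of \emph{quorums} is $\cS:=\{S\subseteq[n]:|S|\ge0.9n\}$. Every quorum has at least two elements. We consider words $h=S_1\cdots S_j$ over $\cS$ of length $|h|=j\le R$, and write $\varnothing$ for the empty word. A vector $y\in\R^{\cE}$ has two kinds of coordinates:
\[
\text{\emph{vertices} } z_h\quad(1\le|h|\le R),\qquad\qquad \text{\emph{signatures} }\theta_{h,i}\quad(0\le|h|<R,\ i\in[n]).
\]
We denote the corresponding elements of the index set $\cE$ by $h$ and $(h,i)$. The root value $z_\varnothing:=\kappa+1$ is a constant.

\subsection{Interpolating Between Quorums}
Fix $C^\infty$ functions $\sigma:\R\to\R$ and $\varphi:\R\to[0,\pi/2]$ with the following properties. The function $\sigma$ is odd, $0\le\sigma'\le1$, $\sigma(t)=t$ for $|t|\le2$, and $\sigma'(t)=0$ for $|t|\ge3$. The function $\varphi$ equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. For $w\in\R^n$ and $u\in\R^{\cS}$, define
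\[
H_S(w):=\prod_{i\in S}\sin\varphi(w_i)\prod_{i\notin S}\cos\varphi(w_i),\qquad
q(\zeta,v):=\zeta^2\sigma(v/|\zeta|),\qquad
\Xi(w,u):=\sum_{S\in\cS}q(H_S(w),u_S),
\]
with $q(0,v):=0$. We have $H_S\ge0$ and $\sum_{S\subseteq[n]}H_S^2=1$, so $|\Xi|\le3$.

\begin{lemma}\label{lem:xi}
There is a universal $C_1\ge1$ such that $\norm{\nabla\Xi}\le C_1$ and $\nabla\Xi$ is $C_1$-Lipschitz.
\end{lemma}
\begin{proof}
Let $\Psi(\vartheta):=\bigotimes_{i=1}^n(\cos\vartheta_i,\sin\vartheta_i)$. The vectors $\Psi$, $\partial_i\Psi$ and $\partial_i\partial_{i'}\Psi$ for $i<i'$ are orthonormal, and $\partial_i^2\Psi=-\Psi$. Thus the first and second derivatives of $\Psi$ in a direction $v$ have norms $\norm v$ and at most $\sqrt3\norm v^2$. Since $\varphi'$ and $\varphi''$ are bounded, the Jacobian of $H=(H_S)_S$ is bounded and Lipschitz in operator norm, with universal constants.

The function $q$ is smooth away from the origin, because it equals $\pm\sigma(3)\zeta^2$ when $|v|>3|\zeta|$. It is positively homogeneous of degree two, so its gradient is Lipschitz. Direct differentiation gives $\norm{\nabla q(\zeta,v)}\le C|\zeta|$. Hence the vector $(\nabla q(H_S(w),u_S))_{S\in\cS}$ has norm at most $C$ and is $C$-Lipschitz in $(w,u)$. The chain rule finishes the proof.
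\end{proof}

Put $\gamma:=1/(10C_1)$ and
\[
\Gamma(w,u):=10+\frac1n\sum_{i=1}^n\sigma(w_i)+\frac\gamma\kappa\,\Xi(w,u).
\]
Near a point $\xi=(w,u)$, the function $\Gamma$ depends only on the coordinates with $|w_i|\le3$ or $|u_S|\le3H_S(w)$. These coordinates of $\xi$ have total norm at most $3\kappa+3\le6\kappa$. Consequently,
\begin{equation}\label{eq:gamma}
6\le\Gamma\le14,\qquad\norm{\nabla\Gamma}\le2/\kappa,\qquad\nabla\Gamma\text{ is }(C/\kappa)\text{-Lipschitz},\qquad|\inner{\nabla\Gamma(\xi)}{\xi}|\le12.
\end{equation}

\subsection{The Functions}
Let
\[
\eta:=\frac{\gamma}{4\sqrt{|\cE|}},\qquad\nu:=\frac\eta\kappa,\qquad\psi(z):=(z-\eta)_+,\qquad r_j:=\Big(\sum_{|h|=j}\psi(z_h)^2\Big)^{1/2}.
\]
Note that $r_0\ge\kappa$. For $|h|<R$ and $z_h>\eta$, define
\begin{equation}\label{eq:block}
w^h:=\Big(\frac{\kappa\theta_{h,i}}{z_h}\Big)_{i\in[n]},\qquad
u^h:=\Big(\frac{\kappa z_{hS}}{z_h}\Big)_{S\in\cS},\qquad
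B_h:=\frac{\psi(z_h)^2}{\kappa}\,\Gamma(w^h,u^h),\qquad
E_{h,i}:=\psi(z_h)^2\sigma\Big(\frac{\theta_{h,i}}{z_h}\Big).
\end{equation}
For $z_h\le\eta$, set $B_h=E_{h,i}=0$. With $E_i:=\sum_{|h|<R}E_{h,i}$ and $V(r):=-\sqrt{1+r^2}+\frac{30}{\kappa}(r-\kappa)_+^2$, define
\begin{equation}\label{eq:F}
F(y):=\sum_{j=1}^RV(r_j)-\sum_{|h|<R}B_h+\frac12\sum_{e\in\cE}(-y_e-\nu)_+^2,\qquad\qquad
F_i:=F+\frac1n\sum_{i'=1}^nE_{i'}-E_i.
\end{equation}
Then $F=\frac1n\sum_iF_i$. The corrections $E_i$ ensure that only $F_i$ can reveal a signature $(h,i)$.

\section{Technical Lemmas}\label{app:lemmas}
\begin{lemma}[Scaling]\label{lem:scaling}
Suppose that $|\Omega|\le c_0$, $\norm{\nabla\Omega}\le c_1$, and $\nabla\Omega$ is $c_2$-Lipschitz. Suppose also that near every point $\xi$, the function $\Omega$ depends only on a set $I$ of coordinates with $\norm{\xi_I}\le r$. For $\beta>0$, let $B(z,v):=\psi(z)^2\Omega(\beta v/z)$ if $z>\eta$, and $B(z,v):=0$ otherwise. Then $\nabla B$ is Lipschitz with constant $2c_0+6c_1(\beta+r)+c_2(\beta+r)^2$.
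\end{lemma}
\begin{proof}
The product formula for $B$ holds on all of $\{z>0\}$, and $B$ vanishes on $\{z<\eta\}$. So $\nabla B$ is locally Lipschitz, and it suffices to bound the Hessian almost everywhere on $\{z>\eta\}$. The map $(z,v)\mapsto\xi=\beta v/z$ is a submersion, so $\Omega$ is twice differentiable at $\xi$ for almost every $(z,v)$.

Differentiate along a unit direction $(\dot z,\dot v)$. Then $z\dot\xi=\chi:=\beta\dot v-\dot z\xi$ and $\ddot\xi=-2\dot z\dot\xi/z$. Therefore
\[
\ddot B=2\dot z^2\Omega+\Big(\frac{4\psi}{z}-\frac{2\psi^2}{z^2}\Big)\dot z\inner{\nabla\Omega}{\chi}+\frac{\psi^2}{z^2}\nabla^2\Omega[\chi,\chi].
\]
Only $\chi_I$ enters this expression. Now use $\norm{\chi_I}\le\beta+r$ and $0\le\psi/z\le1$.
\end{proof}

\begin{lemma}[Regularity]\label{lem:regular}
Each $\nabla F_i$ is $C$-Lipschitz, and $\norm{\nabla F_i(0)}\le C\kappa$. Moreover,
\[
F(0)-\inf F\le88\kappa R,\qquad\qquad\inner{\nabla F(y)}{y}\ge-250nR\quad\text{for all }y.
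\]
\end{lemma}
\begin{proof}
\emph{Smoothness.} Apply Lemma~\ref{lem:scaling} with $\Omega=\Gamma$, $\beta=\kappa$ and $r=6\kappa$. By \eqref{eq:gamma}, $\kappa B_h$ is $C\kappa$-smooth, so $B_h$ is $C$-smooth. Taking $\Omega=\sigma$, $\beta=1$ and $r=3$ shows that $E_{h,i}$ is $C$-smooth. The terms $B_h$ with $|h|$ even involve disjoint sets of variables. So do those with $|h|$ odd, and so do the $E_{h,i}$ for fixed $i$. Hence $\sum_hB_h$ and each $E_i$ are $C$-smooth.

The gradient of $V(r_j)$ is the gradient of $v\mapsto V(\norm v)$ evaluated at $v=(\psi(z_h))_{|h|=j}$. It is therefore $C$-Lipschitz, and different $j$ involve disjoint variables. The last sum in $F$ is $1$-smooth. At $y=0$, only the terms with $h=\varnothing$ have nonzero gradient, which gives $\norm{\nabla F_i(0)}\le C\kappa$.

\emph{Initial gap.} Clearly $F(0)\le0$. We have $\sum_{|h|=j}B_h\le14r_j^2/\kappa$ and $B_\varnothing\le56\kappa$. The inequalities $\sqrt{1+r^2}\le1+\kappa+r^2/\kappa$ and $r^2\le2\kappa^2+2(r-\kappa)_+^2$ give $V(r)-14r^2/\kappa\ge-32\kappa$. Thus $F\ge-32\kappa R-56\kappa$.

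\emph{Radial derivative.} The last sum in $F$ contributes a nonnegative amount to $\inner{\nabla F(y)}{y}$. For $h\ne\varnothing$, rescaling $y$ does not change $(w^h,u^h)$, so $\inner{\nabla B_h}{y}\le28\psi(z_h)z_h/\kappa$. A level $j\ge1$ with $r_j=0$ contributes nothing, and any other level contributes at least
\[
\Big(\frac{V'(r_j)}{r_j}-\frac{28}\kappa\Big)\sum_{|h|=j}\psi(z_h)z_h.
\]
If $r_j\ge2\kappa$, this is nonnegative. Otherwise the bracket is at least $-29$, and the sum is at most $r_j^2+\eta\sqrt{|\cE|}\,r_j\le6n$. Finally, \eqref{eq:gamma} gives $|\inner{\nabla B_\varnothing}{y}|\le48\kappa$. The total is at least $-174nR-48\kappa$.
\end{proof}

The next lemma excludes approximately stationary points that have not reached the last level, including all superpositions of branches.

\begin{lemma}[Large gradient]\label{lem:gradient}
If $\norm{\nabla F(y)}<\gamma/2$, then $r_R\ge\kappa$.
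\end{lemma}
\begin{proof}
Suppose that $r_R<\kappa$. Choose $j\ge1$ with $r_{j-1}\ge\kappa>r_j$, and write $g:=-\nabla F(y)$. For $|h|=j-1$, let $\alpha_h:=\psi(z_h)^2/z_h$ if $z_h>\eta$, and $\alpha_h:=0$ otherwise. Since $|\alpha_h-\psi(z_h)|\le\eta$,
\begin{equation}\label{eq:alpha}
\norm\alpha\ge r_{j-1}-\eta\sqrt{|\cE|}\ge\kappa-\gamma/4.
\end{equation}
For a vertex $hS$ of level $j$,
\begin{equation}\label{eq:forces}
g_{hS}=\frac{\psi(z_{hS})}{\sqrt{1+r_j^2}}+(-z_{hS}-\nu)_+
+\frac{\gamma\alpha_h}{\kappa}\,\partial_vq\big(H_S(w^h),u^h_S\big)+\frac{\partial B_{hS}}{\partial z_{hS}}.
\end{equation}
The third term is absent if $\alpha_h=0$, and the fourth is absent if $j=R$. \emph{All four terms are nonnegative.} For the third, this follows from $\sigma'\ge0$. The fourth vanishes if $z=z_{hS}\le\eta$, and otherwise \eqref{eq:gamma} gives
\[
\kappa\frac{\partial B_{hS}}{\partial z}=2\psi(z)\Gamma(\xi)-\frac{\psi(z)^2}{z}\inner{\nabla\Gamma(\xi)}{\xi}\ge\psi(z)(12-12)=0,
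\qquad\xi=(w^{hS},u^{hS}).
\]
The first term alone now gives $r_j/\sqrt{1+r_j^2}\le\norm g<1/2$. In particular $\sqrt{1+r_j^2}\le2$.

Fix $h$ with $\alpha_h>0$, and abbreviate $w=w^h$, $u=u^h$ and $H_S=H_S(w)$. Note that $\alpha_h\le z_h$. If $|u_S|\le2H_S$, the third term of \eqref{eq:forces} equals $\gamma\alpha_hH_S/\kappa$. Otherwise $|z_{hS}|>2\alpha_hH_S/\kappa$, and the first two terms sum to at least $(|z_{hS}|-\eta)/2$. In both cases
\begin{equation}\label{eq:child}
g_{hS}+\eta\ge\gamma\alpha_hH_S/\kappa.
\end{equation}
Let $S_0:=\{i:w_i>2\}$.

\emph{Case 1: $S_0$ is a quorum.} We have $H_S=0$ unless $S\supseteq S_0$, so $\sum_{S\in\cS}H_S^2=1$. By \eqref{eq:child}, the vector $(g_{hS}+\eta)_{S\in\cS}$ has norm at least $\gamma\alpha_h/\kappa$.

\emph{Case 2: more than $0.1n$ indices lie outside $S_0$.} The signature coordinates of $g$ are
\[
g_{h,i}=\frac{\alpha_h}{n}\sigma'(w_i)+(-\theta_{h,i}-\nu)_++\frac{\gamma\alpha_h}{\kappa}\,\partial_{w_i}\Xi(w,u).
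\]
The first two terms are nonnegative. If $|w_i|\le2$, the first equals $\alpha_h/n$. If $w_i<-2$, the second is at least $(2z_h-\eta)/\kappa\ge\alpha_h/n$. By Lemma~\ref{lem:xi} and the choice of $\gamma$,
\[
\norm{(g_{h,i})_{i\in[n]}}\ge\big(\sqrt{0.1}-0.1\big)\alpha_h/\kappa\ge\gamma\alpha_h/\kappa.
\]

The coordinates used for different $h$ are disjoint. Summing squares, removing the added $\eta$'s by the triangle inequality, and using \eqref{eq:alpha}, we obtain
\[
\norm g\ge\frac\gamma\kappa\norm\alpha-\eta\sqrt{|\cE|}\ge\gamma\Big(1-\frac\gamma4\Big)-\frac\gamma4>\frac\gamma2.
\]
This contradicts the hypothesis.
\end{proof}

Call a set $A\subseteq\cE$ \emph{$i$-closed} if
\begin{enumerate}[label=(\alph*)]
\item $(h,i)\in A$ whenever $h\in A\cup\{\varnothing\}$ and $|h|<R$;
\item $hS\in A$ whenever $S\in\cS$ and $(h,i')\in A$ for all $i'\in S$.
\end{enumerate}
Let $y_A$ denote $y$ with the coordinates outside $A$ set to zero.

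\begin{lemma}[Hidden coordinates]\label{lem:flat}
If $A$ is $i$-closed, then $F_i(y)=F_i(y_A)$ on the open set $\{y:|y_e|<\nu\text{ for all }e\notin A\}$.
\end{lemma}
\begin{proof}
The numbers $r_j$ and the last sum in $F$ are the same at $y$ and $y_A$. For a vertex $h\notin A$, or any $h$ with $z_h\le\eta$, the terms $B_h$ and $E_{h,i'}$ vanish at both points. It remains to consider $h\in A\cup\{\varnothing\}$ with $|h|<R$ and $z_h>\eta$.

If $(h,i')\notin A$, then $i'\ne i$ by (a), and $|w^h_{i'}|<\kappa\nu/\eta=1$. So $\varphi(w^h_{i'})=0$ at both points. The only other occurrences of $\theta_{h,i'}$ are the term $-\psi(z_h)^2\theta_{h,i'}/(nz_h)$ in $-B_h$ and its negative in $E_{h,i'}/n$, and they cancel.

If $hS\notin A$, then by (b) some $i'\in S$ has $(h,i')\notin A$. So $H_S(w^h)=0$ at both points, and the term of $B_h$ containing $z_{hS}$ vanishes.
\end{proof}

We now embed the instance. Let $U\in\R^{d_0\times|\cE|}$ have orthonormal columns $U_e$. Put
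\[
R_0:=\frac{2000nR}{\gamma},\qquad\rho(x):=R_0\,\sigma\Big(\frac{\norm x}{R_0}\Big)\frac{x}{\norm x},\qquad
\hat f_i^U(x):=F_i\big(U^\top\rho(x)\big)+\frac12(\norm x-R_0)_+^2,\qquad\hat f^U:=\frac1n\sum_i\hat f_i^U.
\]
The map $\rho$ is the identity for $\norm x\le2R_0$. It is $1$-Lipschitz, its values have norm at most $3R_0$, and its Jacobian is $(C/R_0)$-Lipschitz.

For a word $h=S_1\cdots S_j$, let $\rk_i(h)$ be the number of positions whose quorum contains $i$. Define the $1$-Lipschitz statistic
\[
\Phi_i^U(x):=\Big(\sum_{|h|=R,\ \rk_i(h)\ge R/2}\psi\big(\inner{U_h}{\rho(x)}\big)^2\Big)^{1/2}.
\]

\begin{lemma}[Stationary points record signatures]\label{lem:record}
Each $\hat f_i^U$ is $\Lambda$-smooth for a universal $\Lambda\ge1$, and $\hat f^U(0)-\inf\hat f^U\le88\kappa R$. If $\|\nabla\hat f^U(x)\|\le\gamma/8$, then $\Phi_i^U(x)\ge0.4\kappa$ for at least $3n/4$ indices $i$.
\end{lemma}
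\begin{proof}
By Lemma~\ref{lem:regular}, $\norm{\nabla F_i}\le CR_0$ on the ball of radius $3R_0$. Smoothness follows from the chain rule, and the bound on the gap is immediate.

Let $y=U^\top\rho(x)$. If $\norm x\ge R_0$, the radial derivative of $F(U^\top\rho(x))$ is $\inner{\nabla F(y)}{y}$ times a number in $[0,1/R_0]$. By Lemma~\ref{lem:regular}, it is at least $-\gamma/8$. Hence the hypothesis implies $(\norm x-R_0)_+\le\gamma/4$. So $\rho$ is the identity near $x$, and $\norm{\nabla F(y)}\le3\gamma/8$. Lemma~\ref{lem:gradient} gives $r_R\ge\kappa$.

Give each word $h$ of length $R$ the probability $\psi(z_h)^2/r_R^2$. Every such word satisfies $\sum_i(R-\rk_i(h))\le0.1nR$, so at most $0.2n$ indices have $\rk_i(h)<R/2$. Thus the probability of $\{h:\rk_i(h)<R/2\}$, averaged over $i$, is at most $0.2$. By Markov's inequality, it is below $0.8$ for at least $3n/4$ indices. For these indices, $\Phi_i^U(x)\ge\sqrt{0.2}\,\kappa$.
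\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The proof has four steps.

\paragraph{\bf STEP 1: ASSIGNING THE FUNCTIONS.}
Put
\[
\ell':=\min\{\ell,\lfloor M/2\rfloor\},\qquad s':=\min\{s,\lfloor M/(2\ell')\rfloor\},\qquad n:=\lfloor M/(s'\ell')\rfloor\ge2.
\]
If $\ell'<\ell$ or $s'<s$, then $n\le3$. It follows that $Q/2\le n\le\max\{Q,3\}$. Form disjoint groups $G_{a,i}$ of $s'$ workers each, for $a\in[\ell']$ and $i\in[n]$. They cover at least half of the workers. The remaining workers receive $f_m=0$.

Let every layer have dimension $d_0$, chosen in Step 3. Draw independent uniformly random matrices $U^1,\dots,U^{\ell'}$ with orthonormal columns, and set
\[
\lambda:=\frac{160\Lambda\varepsilon}{\gamma L},\qquad
R:=\Big\lfloor\frac{\Lambda\Delta}{88\kappa L\lambda^2}\Big\rfloor,\qquad
f_m(x):=\frac{L\lambda^2}{\Lambda}\,\hat f_i^{U^a}(x_a/\lambda)\quad\text{for }m\in G_{a,i}.
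\]
Since $T\ge C\sqrt Q$, we have $R\ge1$ and $R=\Theta(T/\sqrt Q)$. Each $f_m$ depends on one layer, so Lemma~\ref{lem:record} gives Assumption~\ref{ass:main}. For a large enough constant in the theorem, hypothesis (2) bounds the expected time by $RD/50$.

\paragraph{\bf STEP 2: THE IDEAL TRACE.}
For every $x$,
\begin{equation}\label{eq:gradscale}
\norm{\nabla f(x)}_*\ge\frac{L\lambda}{2\Lambda}\cdot\frac1{\ell'}\sum_{a=1}^{\ell'}\big\|\nabla\hat f^{U^a}(x_a/\lambda)\big\|
=\frac{80\varepsilon}{\gamma}\cdot\frac1{\ell'}\sum_{a=1}^{\ell'}\big\|\nabla\hat f^{U^a}(x_a/\lambda)\big\|.
\end{equation}
Draw $(a,i)$ uniformly and independently of everything else. By hypothesis (1) and Markov's inequality, $\|\nabla\hat f^{U^a}(\hat x_a/\lambda)\|\le\gamma/8$ with probability at least $0.9$. Lemma~\ref{lem:record} then gives
\begin{equation}\label{eq:ideal}
\Pr\big(\Phi_i^{U^a}(\hat x_a/\lambda)\ge0.4\kappa\big)\ge0.9\cdot0.75=0.675.
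\end{equation}

\paragraph{\bf STEP 3: THE TRACE WITH OUTAGES.}
Fix $(a,i)$, let $G=G_{a,i}$ and $U=U^a$, and run the method on $c^{G,D}$. Condition on the seed and on the matrices of the other layers. For $t\ge0$, define subsets of $\cE$ by
\begin{align*}
A_t&:=\{h:\rk_i(h)\le t\}\cup\{(h,i):\rk_i(h)\le t-1\}\cup\{(h,i'):i'\ne i,\ \rk_i(h)\le t\},\\
A_t'&:=\{h:\rk_i(h)\le t+1\}\cup\{(h,i):\rk_i(h)\le t+1\}\cup\{(h,i'):i'\ne i,\ \rk_i(h)\le t\}.
\end{align*}
The set $A_t$ is $i'$-closed for every $i'\ne i$, because $\rk_i(hS)=\rk_i(h)+\mathbf 1[i\in S]$. The set $A'_t$ is $i$-closed, because every quorum contains an index other than $i$. Also $A_t\subseteq A_t'\subseteq A_{t+2}$.

Call steps $tD+1,\dots,(t+1)D$ \emph{period $t$}. Consider a modified run of $K:=\lfloor RD/5\rfloor$ steps. During period $t$, the oracles of $G$ use $F_i(y_{A'_{2t}})$ in place of $F_i(y)$. The oracles of $G_{a,i'}$, for $i'\ne i$, use $F_{i'}(y_{A_{2t}})$ in place of $F_{i'}(y)$. All other oracles are unchanged.

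We claim that during period $t$ of the modified run, the states of the workers in $G$ depend on $U$ only through the columns in $A'_{2t}$. The states of all other nodes depend only on the columns in $A_{2t}$, until the last upload of the period. This follows by induction. Oracle calls preserve the property by construction. Messages to $G$ preserve it because $A_{2t}\subseteq A'_{2t}$. Messages from $G$ are sent only in the last upload of the period, and $A'_{2t}\subseteq A_{2t+2}$. In particular, the output, taken to be $0$ if the run has not stopped, depends only on the columns in $A_{2\lfloor K/D\rfloor}$.

Thus each of the at most $MNK+1$ query or output points $x$ of the modified run is a function of the columns in a deterministic set $A$ specified above. Conditional on these columns, each $U_e$ with $e\notin A$ is uniform on the unit sphere of a subspace of dimension at least $d_0-|\cE|$. A uniform unit vector $v\in\R^{d'}$ satisfies $\Pr(|v_1|\ge\epsilon)\le2e^{-d'\epsilon^2/2}$~\cite{ball}. Therefore
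\[
\Pr\big(|\inner{U_e}{\rho(x_a/\lambda)}|\ge\nu\big)\le2\exp\Big(-\frac{(d_0-|\cE|)\nu^2}{18R_0^2}\Big).
\]
Choose
\begin{equation}\label{eq:dimension}
d_0:=|\cE|+\Big\lceil\frac{18R_0^2}{\nu^2}\ln\big(40(MNK+1)|\cE|\big)\Big\rceil.
\end{equation}
With probability at least $0.95$, none of these events occurs. In that case, Lemma~\ref{lem:flat} shows that every modified oracle answer equals the true one. This includes gradients, because the lemma holds on an open set. By induction over the calls, the true and modified runs coincide for $K$ steps.

Since $2\lfloor K/D\rfloor<R/2$, no vertex appearing in $\Phi_i^U$ belongs to $A_{2\lfloor K/D\rfloor}$. As $\nu\le\eta$, on the same event the statistic vanishes at any output produced by step $K$. By Markov's inequality, the true run lasts more than $K$ steps with probability at most $0.1$. Hence
\begin{equation}\label{eq:slow}
\Pr\big(\Phi_i^{U^a}(\hat x'_a/\lambda)>0\big)\le0.15.
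\end{equation}

\paragraph{\bf STEP 4: COMPARING THE TWO RUNS.}
By averaging \eqref{eq:ideal} and \eqref{eq:slow}, we can fix the matrices and $(a,i)$ so that the two probabilities, now over the seed alone, differ by at least $0.525$. Under any coupling, with at least this probability, the statistic is at least $0.4\kappa$ in the first run and zero in the second. It is $1$-Lipschitz, so in that event
\[
\norm{\hat x-\hat x'}_{\max}\ge0.4\kappa\lambda\ge64\sqrt n\,\varepsilon/L>\sqrt Q\,\varepsilon/L.
\]
The sizes of the nonzero budgets were never used.
\end{proof}

We have $|\cE|\le(n+1)R|\cS|^R$ and $|\cS|\le2^n$. So \eqref{eq:dimension} gives $d_0\le\exp(\cO(T\sqrt Q))\log(MND)$. If $Q<10$, then $n\le9$ and $\cS=\{[n]\}$, so $d_0$ is polynomial in $T$ and $\log(MND)$.

\section{Proofs of Theorems~\ref{thm:thabit} and~\ref{thm:free}}\label{app:upper}
Write $e^t:=g^t-\nabla f(x^t)$. The update \eqref{eq:step} satisfies $\norm{x^{t+1}-x^t}_{\max}\le\delta$ and $\inner{g^t}{x^{t+1}-x^t}=-\delta\norm{g^t}_*$. By smoothness,
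\[
f(x^{t+1})\le f(x^t)-\delta\norm{\nabla f(x^t)}_*+2\delta\norm{e^t}_*+L\delta^2/2.
\]
Summing over $t$ gives
\begin{equation}\label{eq:descent}
\frac1K\sum_{t<K}\norm{\nabla f(x^t)}_*\le\frac{\Delta}{\delta K}+\frac2K\sum_{t<K}\norm{e^t}_*+\frac{L\delta}{2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:thabit}]
No quantity computed by Algorithm~\ref{alg:thabit} depends on the trace, so the method is exactly reproducible.

If $2^J$ divides $t$, then $e^t=0$. Otherwise, call the index $j$ used in iteration $t$ its level. Conditional on all earlier samples, $e^t-e^{t-2^j}$ has mean zero. Since $\norm\cdot\le\norm\cdot_*$, its conditional second moment is at most $(2^jL\delta)^2/b_j$. The index $t-2^j$ either has a higher level or is divisible by $2^J$. Unrolling the recursion gives
\[
\Exp{\norm{e^t}_*^2}\le\ell\,\Exp{\norm{e^t}^2}\le L^2\delta^2\sum_{j<J}\omega_j^{-2}\le4L^2\delta^2.
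\]
The expectation of the right side of \eqref{eq:descent} is thus at most $\Delta/(\delta K)+4.5L\delta\le\varepsilon$.

At most $1+2^{-J}K$ iterations use all workers, and each lasts at most $\tau_\infty$ steps. At most $2^{-j}K$ iterations have level $j$. If one starts at step $k$, it lasts at most $\max_iD^k_{m_i}$ steps, since a worker drawn several times needs only one exchange. Its sample is independent of $k$, so its expected duration is at most $\mu(b_j)$. This proves \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Initialization takes at most $\tau_\infty$ steps. Number the following steps $t=0,\dots,K-1$, where $K=\lceil34T\tau\rceil$, and index the delays accordingly. Pad each exchange to $3d$ numbers.

Fix a worker $m$. Its exchanges start at times $t_1=0$ and $t_{i+1}=t_i+D_m^{t_i}$. For $t_i<K$, put $n_i:=\min\{t_{i+1},K\}-t_i$, and let $n_0:=0$. During exchange $i$, the stored gradient was evaluated at most $n_{i-1}+n_i$ iterations earlier. The sum of its ages is therefore at most $\sum_in_i(n_{i-1}+n_i)\le2\sum_in_i^2$.

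An exchange that starts later cannot finish earlier, so $D_m^t\ge t_{i+1}-t$ for $t_i\le t<t_{i+1}$. Hence $\sum_{t<K}D_m^t\ge\frac12\sum_in_i^2$. The average age over all workers and iterations is thus at most $4\tau$, which gives $\frac1K\sum_t\norm{e^t}_*\le4L\delta\tau$. Since $\tau\ge1$, the right side of \eqref{eq:descent} is at most $\Delta/(\delta K)+8.5L\delta\tau\le\varepsilon$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and the Corollaries}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\cT_p(\tau)$ we have $\tau_1\le\tau$, $\tau_\infty\le M^{1/p}\tau\le T\tau$, and $\mu(b)\le b^{1/p}\tau$.

\paragraph{\bf STEP 1: UNRESTRICTED METHODS.}
Theorem~\ref{thm:free} gives the upper bound $\cO(T\tau)$. The lower bound is a standard chain argument (compare~\cite{arjevani,lu}), which we read off from Appendix~\ref{app:lower}. Use that construction with $\ell'=1$, $s'=\lfloor M/2\rfloor$ and $D=\lfloor\tau\rfloor$, so that $n\in\{2,3\}$. The trace with $G=G_{1,1}$ belongs to $\cT_p(\tau)$. Since $n\le3$, the last conclusion of Lemma~\ref{lem:record} holds for every index $i$. If a method takes at most $RD/50$ expected steps, then \eqref{eq:slow} and \eqref{eq:gradscale} show that $\norm{\nabla f(\hat x')}_*>10\varepsilon$ with probability at least $0.85$. Such a method is not $\varepsilon$-accurate. Here $RD=\Theta(T\tau)$.

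\paragraph{\bf STEP 2: THE REPRODUCIBLE UPPER BOUND.}
The first term of \eqref{eq:time} is $\cO(T\tau\Pi_p)$, because $2^{-J}\le(\bar\ell/M)^{1/2}$. If $\ell\ge M$, there is no second term. Otherwise it is at most
\[
K\tau\,\ell^{1/p}\sum_{j<J}2^{j(2/p-1)}\omega_j^{2/p}.
\]
For $p>2$, the bound $\omega_j\le j+1$ shows that the sum is $\cO_p(1)$. For $p<2$, the bound $\omega_j\le J-j$ shows that it is $\cO_p(2^{J(2/p-1)})=\cO_p((M/\ell)^{1/p-1/2})$. For $p=2$, it is at most $J^2$.

\paragraph{\bf STEP 3: THE REPRODUCIBLE LOWER BOUND.}
For $s\in[M]$, let $D:=\lfloor(\tau/2)(M/s)^{1/p}\rfloor\ge(\tau/4)(M/s)^{1/p}$. If $|G|\le s$, then $\tau_p(c^{G,D})\le1+D(s/M)^{1/p}\le\tau$. The conclusion of Theorem~\ref{thm:lower} contradicts weak reproducibility, so
\[
\Time_{\rm weak}(\cT)\ge\frac{T\tau}{C}\Big(\frac Ms\Big)^{1/p}\min\Big\{1,\sqrt{\frac{s\ell}{M}}\Big\}.
\]
The choices $s=\lceil M/\bar\ell\rceil$ and $s=1$ give the two terms of $\Pi_p$.
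\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
Every trace $c^{G,D_s}$ with $|G|\le s$ belongs to $\cT$, so Theorem~\ref{thm:lower} gives the lower bound.

If $D_s>v\ge W$, then the definition of $W$ gives $s/M\le W^2/(\ell v^2)$. Hence, for $b\ge\ell$ and $v_0:=W\sqrt{b/\ell}$,
\[
\mu(b)\le v_0+\int_{v_0}^\infty\frac{bW^2}{\ell v^2}\,dv=2W\sqrt{b/\ell}.
\]
Also $\tau_\infty\le D_1\le2^JW$. So \eqref{eq:time} is at most $2^JW+KW+2KW\sum_j\omega_j=\cO(TW(1+J^2))$.

For $\ell=1$, the comparison with the root mean square follows from $sD_s^2\le\sum_mD_m^2$ and $D_s^2\le MW^2/s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
The synchronous bound follows from \eqref{eq:descent} with $e^t=0$. The unrestricted bound is Theorem~\ref{thm:free} with $\tau=1+D/M$. The reproducible lower bound is Corollary~\ref{cor:profile}, since $W=\max\{1,D(\bar\ell/M)^{1/2}\}$.

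For the reproducible upper bound, the first term of \eqref{eq:time} is $\cO(TD(\bar\ell/M)^{1/2})$. The second is present only if $\ell<M$. In that case, $\mu(b)\le1+Db/M$ gives
\[
\sum_{j<J}2^{-j}\mu(b_j)\le2+\frac{D\ell}{M}\sum_{j<J}2^j(J-j)^2\le2+\frac{6D\ell\,2^J}{M}\le2+12D\sqrt{\ell/M}.\qedhere
\]
\end{proof}

\end{document}
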